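# The saturation smoothness of constrained deep Gaussian processes in density estimation and classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much smoothness a constrained deep Gaussian process can exploit beyond that of its first layer. Suppose that this layer consists of $m$ Matérn processes of smoothness $\alpha$ in $d$ variables, with $\alpha+d/2\ge1$. We show that the posterior cannot contract faster than the minimax rate for the smoothness $\beta^*=\min\{m\alpha,\ \alpha+d/(2\alpha+d)\}$, whatever the depth and the outer layers. Conversely, for explicit Matérn outer layers, one fixed prior is minimax on the whole interval $[\alpha,\beta^*]$, with no hyperprior. The rates are exact for tempered posteriors. For the standard posterior they hold up to a logarithmic factor, under an additional condition. The gain comes from an analog error-correcting code, and the derivative of the first layer diverges under the posterior.

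## 1 Introduction

A Gaussian process yields a prior on densities after exponentiation and normalization, and a prior on binary regression functions after composition with a link function. In both models, contraction rates are governed by the concentration function of the process [17]. A process of smoothness $\alpha$ in $d$ variables attains the minimax rate $n^{-\beta/(2\beta+d)}$ when the truth has smoothness $\beta=\alpha$ [17, 19]. For a smoother truth, the rate saturates at $n^{-\alpha/(2\alpha+d)}$ [5].

Deep Gaussian processes [8] are compositions $Z_H\circ\dots\circ Z_1$ of Gaussian processes. Bachoc and Lagnoux [2] condition all layers but the last to be bounded by one, and all layers but the first to have bounded derivatives. They introduce a concentration function for this prior. In their examples the truth is never smoother than $Z_1$, and the minimax rate is obtained when the two smoothness indices coincide.

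In this article, we ask whether the outer layers can compensate for a first layer that is too rough. A negative answer seems likely. The concentration function of [2] contains the small ball exponent of $Z_1$ for every decomposition of the truth, so it never gives a rate below $n^{-\alpha/(2\alpha+d)}$. The usual remedy would be to let $Z_1$ carry a large multiple of the truth and to shrink it afterwards, but the value constraint forbids this.

The answer is negative when the width $m$ of the first layer is one, and positive for larger widths. Saturation occurs at

$$\beta^*=\min\Big\{m\alpha,\ \alpha+\frac{d}{2\alpha+d}\Big\}.\tag{1}$$

No outer layers can go beyond $\beta^*$ (Theorem 3.1), and fixed Matérn outer layers adapt to every $\beta\in[\alpha,\beta^*]$ (Theorem 3.2 and Corollary 4.1). For instance, an Ornstein–Uhlenbeck first layer in dimension one can give the rate $n^{-1/3}$ instead of $n^{-1/4}$.

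Formula (1) has the following informal explanation. At a prior cost $e^{-CM^d}$, the first layer can be located to within $M^{-\alpha}$. Let it follow $\Gamma\circ f_0$, where $f_0$ is the truth and $\Gamma$ is a curve of length $L$ coiled inside $[-1,1]^m$. The second layer reads off the position along the curve, which divides the error by $L$. The coils must stay $M^{-\alpha}$ apart, so $L\lesssim M^{(m-1)\alpha}$. The first layer must also afford the coiling, so $L^{2\alpha+d}\lesssim M^d$. The smallest available error $M^{-\alpha}/L$ is then $M^{-\beta^*}$. Reducing noise with a long curve goes back to Shannon [14]. Our curve is the shift-map code of Vaishampayan and Costa [16]; see also [7].

Adaptation is well known for hierarchical priors. It is obtained from random length scales in [18] and, for deep processes, in [6]. It is obtained from priors on smoothness and structure in [10, 1]. The closest phenomenon that we know is that of [15], where tuning an unrestricted amplitude of a Gaussian prior in the white noise model gives optimal rates up to smoothness $\alpha+1/2$. The prior studied here has no such parameter. We are not aware of earlier lower bounds for it, or of upper bounds below $n^{-\alpha/(2\alpha+d)}$.

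Section 2 defines the prior and the models. Section 3 states the results and Section 4 gives examples. Appendix A collects standard tools, and Appendix B contains the proofs.

## 2 Setting and preliminary notation

### 2.1 The constrained prior

Let $\mathcal X=[-1,1]^d$. We write $\mathcal F^\beta$ for the Hölder spaces, $\mathcal F^1$ being the Lipschitz class, and $\mathcal H^t$ for the $L^2$ Sobolev spaces. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure.

Fix $H\ge2$ and widths $d_1=d,\ d_2=m,\ d_3,\dots,\ d_{H+1}=1$. The components $Z_{h,i}$ of the layers $Z_h:[-1,1]^{d_h}\to\mathbb R^{d_{h+1}}$ are independent centered Matérn processes with spectral density $(1+|\omega|^2)^{-s_h}$, where $s_h=\alpha_h+d_h/2$. We assume $\alpha_h>1$ for $h\ge2$, and we write $\alpha=\alpha_1>0$ and $s=s_1$. We also assume $s\ge1$, which only excludes the case $d=1$, $\alpha<1/2$. Then $\beta^*\le s$, with equality only if $s=1$.

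As in [2], $Z_{c,h}$ denotes $Z_h$ conditioned on

$$\|Z_{h,i}\|_\infty\le1\ \text{ if }h<H,\qquad\|\partial_jZ_{h,i}\|_\infty\le K\ \text{ if }h\ge2,$$

for all $i,j$. These events have positive probability. The prior is the law of

$$F=G\circ Z_{c,1},\qquad G=Z_{c,H}\circ\dots\circ Z_{c,2}.$$

It does not depend on $n$. The Lipschitz constant of $G$, and hence its oscillation $\sup G-\inf G$, is bounded by a deterministic constant.

### 2.2 Models and posteriors

In density estimation, an observation has density $p_f=e^f/\int_{\mathcal X}e^f$. In classification, an observation is a pair $(U,V)$ with $V\in\{0,1\}$ and $P(V=1\mid U)=1/(1+e^{-f(U)})$. The density of $U$ on $\mathcal X$ is bounded away from zero and infinity, and $p_f$ denotes the joint density. All statements below cover both models.

Let $\mathsf h(f,g)$ be the Hellinger distance between $p_f$ and $p_g$. We observe independent $X_1,\dots,X_n$ with density $p_{f_0}$, and $E_0$ is the corresponding expectation. The symbols $\mathbb P$ and $\mathbb E$ refer to the prior. For $\rho\in(0,1]$ and an event $B$ concerning the layers, set

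$$\Pi_{n,\rho}(B)=\frac{\mathbb E\big[1_B\prod_ip_F(X_i)^\rho\big]}{\mathbb E\big[\prod_ip_F(X_i)^\rho\big]}.$$

This is the standard posterior if $\rho=1$, and a tempered posterior [3, 6] otherwise. Finally, let $\varepsilon_n(\beta)=n^{-\beta/(2\beta+d)}$. Positive constants $c,C$ may change from line to line.

## 3 Posterior contraction in density estimation and classification

### 3.1 A lower bound for all outer layers

**Theorem 3.1.** *Let $f_0$ be Lipschitz and non-constant. There is $c>0$ such that, for all small $\varepsilon$,*

$$\mathbb P\big(\mathsf h(F,f_0)\le\varepsilon\big)\le\exp(-c\,\varepsilon^{-d/\beta^*}),\tag{2}$$

*and, for every $\rho\in(0,1]$,*

$$\liminf_{n\to\infty}E_0\Pi_{n,\rho}\big(\mathsf h(F,f_0)\le c\,\varepsilon_n(\beta^*)\big)=0.\tag{3}$$

*The same holds if $G$ is any random continuous function that is independent of $Z_{c,1}$ and has oscillation bounded by a constant.*

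The bound holds at each individual truth, even an affine one.

### 3.2 Adaptation up to the saturation smoothness

The first condition lets the outer layers implement the decoder:

$$\begin{gathered}(\beta-\alpha)(2\alpha_2+m-2)\le d(m-1),\\ \beta+k(\beta/\alpha_2-\alpha)<d\ \text{ for }k\in\{1,m\},\qquad\beta<d\alpha_h\ \text{ for }h\ge3.\end{gathered}\tag{A}$$

The second is used only for the standard posterior:

$$\begin{aligned}&\text{either}\quad\alpha\alpha_h>\beta+d/2\ \text{ and }\ d\alpha_h\ge\beta d_h\ \text{ for all }h\ge2,\\&\text{or}\quad d=1\ \text{ and }\ \alpha\alpha_h>s(\beta+1/2)\ \text{ for all }h\ge2.\end{aligned}\tag{B}$$

Both conditions remain true when $\beta$ decreases.

**Theorem 3.2.** *Let $\beta\in[\alpha,\beta^*]$ satisfy (A), and let $f_0\in\mathcal F^\beta$. Assume that $K$ exceeds a constant depending only on $\|f_0\|_\infty$, $m$ and $H$. Then, for all small $\varepsilon$,*

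$$\mathbb P\big(\|F-f_0\|_\infty\le\varepsilon\big)\ge\exp(-C\varepsilon^{-d/\beta}).\tag{4}$$

*Moreover,*

$$E_0\Pi_{n,\rho}\big(\mathsf h(F,f_0)>\ell_n\,\varepsilon_n(\beta)\big)\to0\tag{5}$$

*in each of the following cases:*

1. *$\rho<1$ and $\ell_n$ is a large enough constant;*
2. *$\rho=1$, (B) holds, and $\ell_n$ is a large enough power of $\log n$.*

*If $\beta=\beta^*$ and $f_0$ is also Lipschitz and non-constant, then the lower limit in (3) is a limit, for $c$ small enough.*

If $m\ge2$ and $\alpha<d\alpha_h$ for all $h\ge2$, then (A) holds for some $\beta>\alpha$. Every such prior therefore adapts, after tempering, on a non-trivial interval. The next result shows that, for smooth enough outer layers, this interval does not extend to the left of $\alpha$. Its exponent matches the upper bound of [2, Theorem 4.3].

**Proposition 3.3.** *Let $0<\beta<\alpha$, and assume $d\alpha_h\ge\alpha d_h$ for all $h$. There are $c>0$ and truths $f_0=f_{0,n}$ in the unit ball of $\mathcal F^\beta$ such that, for every $\rho\in(0,1]$,*

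$$E_0\Pi_{n,\rho}\big(\mathsf h(F,f_0)\le c\,n^{-\beta/(2\alpha+d)}\big)\to0.$$

### 3.3 The first layer under the posterior

**Theorem 3.4.** *In either case of Theorem 3.2, assume that $\beta>\alpha>1$ and that $f_0$ is non-constant. Then, for some $c>0$,*

$$E_0\Pi_{n,\rho}\Big(\|\nabla Z_{c,1}\|_1\le c\,\ell_n^{-1}\,n^{(\beta-\alpha)/(2\beta+d)}\Big)\to0.$$

*If in addition $\rho<1$ and $\beta=\beta^*$, there is $\eta>0$ such that*

$$E_0\Pi_{n,\rho}\big(\|Z_{c,1}-\zeta\|_2\le\eta\big)\to0\qquad\text{for every }\zeta\in L^2(\mathcal X,\mathbb R^m).$$

In the latter case, $F$ converges at the minimax rate while its first layer leaves every compact subset of $L^2$. The posterior thus stays away from every fixed decomposition of the truth into layers.

## 4 Examples of rates of contraction

### 4.1 Processes of width one

For $m=1$ we have $\beta^*=\alpha$. The proof of Theorem 3.1 uses only the reproducing kernel Hilbert space (RKHS) of $Z_1$ and its small ball bound. It therefore also covers the $N_1$ times integrated Brownian motion of [2, Section 4.1], with $\alpha=N_1+1/2$. Neither depth nor extra smoothness of a non-constant truth improves on the best rate in [2, Theorem 4.1].

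Saturation also occurs at $\alpha$, for any width, if $\alpha>1$ and the derivative constraint is extended to the first layer. This follows from Lemma B.1 with $\Lambda$ constant.

### 4.2 Matérn processes of larger width

**Corollary 4.1.** *In each row, the stated conditions hold for every $\beta\in[\alpha,\beta^*]$.*

| | Dimension | Layers | Conditions |
|---|---|---|---|
| (a) | $d\ge2$ | $m\ge2$, and $\alpha_h=\alpha\ge2$ for all $h$ | (A) |
| (b) | $d\ge2$ | $m\ge2$, $H=2$, $\alpha_2=ms/d$ | (A), and (B) if $m\ge2d/\alpha$ |
| (c) | $d\ge2$ | $\alpha\ge5/4$, and $d_h=2$, $\alpha_h=s$ for $2\le h\le H$ | (A) and (B) |
| (d) | $d=1$ | $H=2$, $\ \alpha+1+\frac3{4\alpha}<\alpha_2\le(m-1)\alpha+\frac12$ | (A) and (B) |

By row (b), the exponent in (2) is attained for every $\alpha$ and all $d,m\ge2$. By rows (b) and (d), for every admissible $(d,\alpha)$ the standard posterior of a wide enough two-layer prior attains $\varepsilon_n(\beta^*)$ up to a logarithmic factor. By row (c), width two suffices when $d\ge2$ and $\alpha\ge5/4$. The Ornstein–Uhlenbeck example of the introduction is row (d) with $\alpha=1/2$, $m=7$ and $\alpha_2=7/2$.

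## 5 Conclusion

The constrained deep Gaussian process adapts to truths smoother than its first layer, and (1) is the exact limit of this adaptation. The standard posterior is treated here with a logarithmic loss and under (B), and we do not know whether these are necessary. In particular, when $m\ge2$ and the minimum in (1) is $m\alpha$, we prove sharpness only for prior mass and tempered posteriors. In dimension one, small widths and the case $\alpha<1/2$ are not settled.

## Appendix A. Preliminary notation and intermediate results

We write $Z=Z_1$ for the unconditioned first layer. Conditioning on the constraints multiplies probabilities by at most a constant.

### A.1 Gaussian tools

Let $W$ be a centered Gaussian element with RKHS $\mathbb H$. We use the following facts; see [11, Chapter 11] and [19, Section 3.1].

**(G1)** The RKHS of $Z_{h,i}$ is $\mathcal H^{s_h}$, with an equivalent norm. The paths lie in $\mathcal F^\gamma$ for all $\gamma<\alpha_h$, and $-\log\mathbb P(\|Z_{h,i}\|_\infty\le\varepsilon)\le C\varepsilon^{-d_h/\alpha_h}$.

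**(G2)** If $B$ is symmetric and $g\in\mathbb H$, then $\mathbb P(W-g\in B)\ge e^{-\|g\|_{\mathbb H}^2/2}\,\mathbb P(W\in B)$.

**(G3)** (Borell's inequality.) Suppose $\mathbb P(W\in B)\ge e^{-u}$ with $u\ge1$. With probability at least $1-e^{-u}$, there is $g$ with $W-g\in B$ and $\|g\|_{\mathbb H}^2\le8u$.

We also use the Gaussian correlation inequality [13], by which symmetric convex events are positively correlated.

By (G1) and (G3), outside an event of probability $e^{-AM^d}$ there is $g$ with

$$\|Z-g\|_\infty\le M^{-\alpha},\qquad\|g\|_{\mathcal H^s}\le C_AM^{d/2}.\tag{6}$$

If $Z$ satisfies the value constraint, interpolation gives

$$\|\nabla g\|_1\le C\|g\|_2^{1-1/s}\|g\|_{\mathcal H^s}^{1/s}\le CM^{d/(2s)}.\tag{7}$$

A ball of radius $R\ge\varepsilon$ in $\mathcal H^{s_h}$ has uniform $\varepsilon$-entropy at most $C(R/\varepsilon)^{d_h/s_h}$ [4]. Together with (G1) and (G3), this gives:

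**(G4)** Let $u\ge C\varepsilon^{-d_h/\alpha_h}$. Outside an event of probability $Ce^{-u}$, the layer $Z_{c,h}$ is uniformly within $4\varepsilon$ of a fixed set of functions obeying its constraints. This set has log-cardinality at most $C(\sqrt u/\varepsilon)^{d_h/s_h}\le Cu$.

These nets can be composed, because composition of constrained layers is Lipschitz for the uniform norm [2, Appendix C].

**Lemma A.1.** *Fix a smooth compactly supported $\psi$. For $M\ge1$, let $\psi_I=\psi(M(\cdot-x_I))$ be finitely many functions with disjoint supports. On an extension of the probability space,*

$$Z=Y+\sigma\sum_I\xi_I\psi_I,\qquad\sigma=c_\psi M^{-\alpha}.$$

*Here $c_\psi\in(0,1]$ does not depend on $M$, and the $\xi_I$ are independent standard Gaussian vectors in $\mathbb R^m$, independent of the process $Y$.*

*Proof.* We have $\|\sum a_I\psi_I\|_{\mathcal H^k}^2\le CM^{2k-d}\sum a_I^2$ for integers $k$, and hence for $k=s$ by interpolation. So $(a_I)\mapsto\sigma\sum a_I\psi_I$ is a contraction into the RKHS if $c_\psi$ is small. Subtracting $\sigma^2\sum\psi_I\otimes\psi_I$ from the covariance of a component of $Z$ therefore leaves a covariance. ∎

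### A.2 From prior mass to posterior mass

Let $\mathcal O$ be the set of measurable functions whose oscillation is at most a fixed large constant, so that $F,f_0\in\mathcal O$. Put $\|f\|_\circ=\inf_{b\in\mathbb R}\|f-b\|_2$. For $f,g\in\mathcal O$,

$$\mathsf h(f,g)\le C\|f-g\|_2,\qquad\|f-f_0\|_\circ\le C\,\mathsf h(f,f_0).\tag{8}$$

If $\mathsf h(f,f_0)$ is small, the first two moments of $\log(p_{f_0}/p_f)$ under $p_{f_0}$ are also at most $C\mathsf h(f,f_0)^2$. In density estimation, these facts hold because all log-densities are uniformly bounded. In classification, $\sqrt{p_f}$ is a Lipschitz function of $f$, and either $\|f\|_\infty\le C$ or $\mathsf h(f,f_0)\ge c$.

The next lemma is standard; see [5, Lemma 1] and [3].

**Lemma A.2.** *Let $\delta_n\to0$ with $n\delta_n^2\to\infty$, and let $\pi_n=\mathbb P(\mathsf h(F,f_0)\le\delta_n)>0$. There is a constant $C_*$ such that:*

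1. *If $\mathbb P(B_n)e^{C_*n\delta_n^2}/\pi_n\to0$, then $E_0\Pi_{n,\rho}(B_n)\to0$.*
2. *If $\rho<1$ and $\pi_n\ge e^{-Cn\delta_n^2}$, then $E_0\Pi_{n,\rho}(\mathsf h(F,f_0)>C'\delta_n)\to0$ for $C'$ large.*

*Both assertions are uniform over uniformly bounded $f_0$.*

*Proof.* Let $R_n=\prod_i(p_F/p_{f_0})(X_i)^\rho$. Restrict the prior to the ball of radius $\delta_n$ and apply the inequalities of Jensen and Chebyshev. With probability at least $1-C/(n\delta_n^2)$,

$$\mathbb ER_n\ge\pi_ne^{-C_*n\delta_n^2}.\tag{9}$$

Now apply Fubini's theorem and $E_0R_n\le\exp\{-n\min(\rho,1-\rho)\mathsf h(F,f_0)^2\}$ to the numerator. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

For $\Lambda\ge1$, let $\mathcal S(M,\Lambda)$ be the set of continuous $z:\mathcal X\to[-1,1]^m$ that are uniformly within $M^{-\alpha}$ of some continuous $g\in\mathcal H^1$ with $\|\nabla g\|_1\le\Lambda$.

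**Lemma B.1.** *Under the assumptions of Theorem 3.1, there is $c>0$ such that, for all large integers $M$ and all $\Lambda\ge1$,*

$$\mathbb P\big(Z_{c,1}\in\mathcal S(M,\Lambda),\ \mathsf h(F,f_0)\le c/J\big)\le e^{-cM^d},\qquad J=\min(\Lambda M^\alpha,M^{m\alpha}).$$

*Proof.* Condition on $G$ and extend it by zero to $\mathbb R^m$. By (8), the event implies $\|F-b-f_0\|_1\le Cc/J$ for some $b$ in a grid of $O(J)$ points around $G(0)$. Since $J\le M^{m\alpha}$, a union bound reduces the lemma to

$$\mathbb P\big(Z\in\mathcal S(M,\Lambda),\ \|G\circ Z-f_0\|_1\le c/J\big)\le2e^{-cM^d},\tag{10}$$

uniformly over deterministic measurable $G$.

*Step 1: extracting independent noise.* Let $\kappa_0$ be the Lipschitz constant of $f_0$. As $f_0$ is continuous and non-constant, we may permute coordinates so that the following holds for some $a,v>0$. For all $x'$ in a set of measure $v$, the range of $f_0(\cdot,x')$ has length at least $a$. If $d=1$, there is a single line and $v=1$. Put $c_0=av/(16\kappa_0)$.

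Cut $\mathcal X$ into cubes $I$ of side $1/M$. Apply Lemma A.1 with $\psi_I$ supported inside $I$, choosing $\psi$ so that $\Omega=\bigcup_I\{\psi_I=1\}$ satisfies $|\mathcal X\setminus\Omega|\le c_0$. Outside an event of probability $e^{-M^d}$, we have $\sum|\xi_I|^2\le CM^d$. If also $Z\in\mathcal S(M,\Lambda)$, there is $g$ with

$$\|Y-g\|_1\le C\sigma,\qquad\|\nabla g\|_1\le\Lambda,\qquad\|g\|_\infty\le C.\tag{11}$$

*Step 2: many points cannot be decoded.* Let $\tau=c_1/J$, and let $\xi$ be standard Gaussian in $\mathbb R^m$. Call $(y,t)$ *matched* if

$$\mathbb P\big(|G(y+\sigma\xi)-t|\le\tau\big)\ge3/4.$$

If $|y-y'|\le\sigma$, the laws of $y+\sigma\xi$ and $y'+\sigma\xi$ are at total variation distance less than $1/2$. Hence

$$(y,t),(y',t')\text{ matched and }|y-y'|\le\sigma\quad\Longrightarrow\quad|t-t'|\le2\tau.\tag{12}$$

Let $\mathcal U$ be the set of $x$ such that $(Y(x),f_0(x))$ is not matched. It depends on $Y$ only. We claim that (11) implies $|\mathcal U|\ge2c_0$ if $c_1$ is small.

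By Markov's inequality, the lines of Step 1 include a set of measure $v/2$ on which $\int|Y-g|\,dx_1\le C\sigma$ and $g$ traces a curve of length at most $C\Lambda$. Fix such a line. After removing a subset of length at most $a/(4\kappa_0)$, the values of $Y$ lie within $C\sigma$ of this curve. The curve is also bounded, so these values are covered by at most

$$C\min(\Lambda/\sigma,\sigma^{-m})\le C'J$$

sets of diameter $\sigma$. By (12), the values of $f_0$ at the remaining matched points lie in $C'J$ intervals of length $2\tau$. Their total length is at most $a/2$ for small $c_1$. The removed subset has an image of outer measure at most $a/4$. So the unmatched points must account for a length $a/4$ of the range of $f_0$, and they have measure at least $a/(4\kappa_0)$ in the line. Integrating over the lines proves the claim.

*Step 3: concentration.* Condition on a value of $Y$ with $|\mathcal U|\ge2c_0$. The variables

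$$W_I=M^d\,\big|\{x\in I\cap\Omega\cap\mathcal U:\ |G(Y(x)+\sigma\xi_I)-f_0(x)|>\tau\}\big|$$

are independent and lie in $[0,1]$. Their means sum to at least $c_0M^d/4$. By Chernoff's bound, $\sum W_I\ge c_0M^d/8$ outside an event of probability $e^{-c_0M^d/32}$. In that case $\|G\circ Z-f_0\|_1\ge c_0\tau/8$, which proves (10). ∎

*Proof of Theorem 3.1.* By (6) and (7), $Z_{c,1}\in\mathcal S(M,CM^{d/(2s)})$ outside an event of probability $Ce^{-M^d}$. For this choice, $J\le CM^{\beta^*}$. Lemma B.1 with $M$ a small multiple of $\varepsilon^{-1/\beta^*}$ gives (2).

Let $p=d/\beta^*$ and $\varphi_k=-\log\mathbb P(\mathsf h(F,f_0)\le2^{-k})$. If some $\varphi_k$ is infinite, (3) is trivial. Otherwise, $\varphi_k\ge c2^{kp}$ for large $k$. Summing a geometric series shows that, for some $c'>0$, we have $\varphi_{k+1}-\varphi_k\ge c'2^{kp}$ for infinitely many $k$. For these $k$, apply Lemma A.2(1) with

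$$n=\lfloor c'2^{k(p+2)}/(2C_*)\rfloor,\qquad\delta_n=2^{-k},\qquad B_n=\{\mathsf h(F,f_0)\le2^{-k-1}\}.$$

Since $2^{-k}\asymp\varepsilon_n(\beta^*)$, this gives (3). ∎

### B.2 Proof of Theorem 3.2: prior mass and tempered posteriors

**Lemma B.2.** *Let $Q\ge1$ be an integer and $L=Q^{m-1}$. There are smooth maps $\Gamma:[-1,1]\to[-\frac12,\frac12]^m$ and $\Delta:\mathbb R^m\to\mathbb R$ such that*

$$\|\Gamma^{(k)}\|_\infty\le C_kL^k,\qquad\|\Delta\|_{C^k}\le C_kQ^{k-1}\qquad(k\ge1),$$

$$|\Delta(\Gamma(t)+v)-t|\le C|v|/L\qquad(|t|\le1,\ |v|\le c/Q).\tag{13}$$

*The constants do not depend on $Q$.*

*Proof.* Let $\mathbb T=\mathbb R/\mathbb Z$. There is a diffeomorphism $\mathcal E$ from $(-2,2)\times\mathbb T^{m-1}$ onto an open subset of $[-\frac12,\frac12]^m$. To construct it, add one circle at a time. Translate the current image in $\mathbb R^k$ so that $y_k>0$, and replace $y_k$ by $(y_k\cos2\pi\theta,\,y_k\sin2\pi\theta)$. Rescale at the end.

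Let $\phi$ be smooth and $1$-periodic, with $\phi(y)=y$ for $|y|\le1/4$. Let $\chi$ be smooth, compactly supported in $(-2,2)$, and equal to one on $[-\frac32,\frac32]$. Define

$$\Gamma(t)=\mathcal E(t,Qt,\dots,Q^{m-1}t),$$

$$\Delta\circ\mathcal E(\theta_0,\dots,\theta_{m-1})=\chi(\theta_0)\Big(\theta_0+\sum_{i=1}^{m-1}Q^{-i}\phi(\theta_i-Q\theta_{i-1})\Big),$$

and set $\Delta=0$ off the image of $\mathcal E$. This is well defined because $Q$ is an integer. The derivative bounds follow from the chain rule.

If $|v|\le c/Q$, then $\Gamma(t)+v=\mathcal E(\theta)$ with $\theta_i=Q^it+w_i$ and $|w_i|\le C|v|\le1/(8Q)$. Thus $\phi(\theta_i-Q\theta_{i-1})=w_i-Qw_{i-1}$. The sum telescopes, and $\Delta(\Gamma(t)+v)=t+w_{m-1}/L$. ∎

*Proof of (4).* Let $M=2^{j_1}$ be large, $\varepsilon=M^{-\beta}$ and $r=cM^{-\alpha}$. Take $Q=\lceil M^{(\beta-\alpha)/(m-1)}\rceil$, or $Q=1$ if $m=1$. Then $L\asymp M^{\beta-\alpha}$. Since $\beta\le m\alpha$, (13) applies to all $|v|\le r$ and gives an error at most $C\varepsilon$.

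*Step 1: the first layer.* Let $b=\max(1,2\|f_0\|_\infty)$. Extend $f_0/b$ to $\mathbb R^d$, and let $t_j$ be its convolution at scale $2^{-j}$ with a smooth compactly supported kernel of order larger than $\beta$. The usual estimates are

$$\|t_j-f_0/b\|_\infty\le C2^{-j\beta},\quad\|t_{j+1}-t_j\|_{C^k}\le C_k2^{j(k-\beta)},\quad\|D^kt_j\|_\infty\le C_k2^{j(k-(\beta\wedge1))},$$

the last for $k\ge1$. In particular, $|t_j|\le1$ on $\mathcal X$ for all $j$ beyond a constant. Let $j_0$ be the least such $j$ with $2^{j(\beta\wedge1)}\ge L$. Then

$$2^{j_0s}\le CM^{(\beta-\alpha)s/(\beta\wedge1)}\le CM^{d/2}.$$

For $\beta\ge1$ this uses $\beta-\alpha\le d/(2s)$, and for $\beta<1$ it uses $\beta\le s$. It follows that $j_0\le j_1$ for large $M$.

The derivatives of $\Gamma(\cdot/L)$ are bounded uniformly in $L$, and $\|D^k(Lt_j)\|_\infty\le C_k2^{jk}$ for $j\ge j_0$ and $k\ge1$. The chain rule and the mean value formula give, for $j\ge j_0$ and $k\ge0$,

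$$\|\Gamma\circ t_{j_0}\|_{C^k}\le C_k2^{j_0k},\qquad\|\Gamma\circ t_{j+1}-\Gamma\circ t_j\|_{C^k}\le C_kL\,2^{j(k-\beta)}.$$

Set $z=\Gamma\circ t_{j_1}$. If $\beta<s$, interpolating each term and summing yields

$$\|z\|_{\mathcal H^s}\le C2^{j_0s}+CLM^{s-\beta}\le CM^{d/2}.$$

If $\beta=s$, then $s=1$ and $\|z\|_{\mathcal H^1}\le CL\le CM^{d/2}$ directly. By (G1) and (G2),

$$\mathbb P\big(\sup|Z-z|\le r\big)\ge e^{-CM^d}.$$

This event implies the value constraint.

*Step 2: targets for the outer layers.* If $H=2$, let $g_2=b\Delta$. Otherwise, take a constant $C_1\ge2\|\Delta\|_\infty$ and let

$$g_2=(\Delta/C_1,0,\dots,0),\quad g_h(y)=(y_1/2,0,\dots,0)\ \ (2<h<H),\quad g_H(y)=2^{H-3}C_1b\,y_1.$$

The composition of these maps is $b\Delta$. The hidden ones are bounded by $1/2$. For $K$ large, all first derivatives are bounded by $K/2$, uniformly in $Q$. For $h\ge3$ the RKHS norms are bounded. By interpolation between $\mathcal H^1$ and a higher integer order, and by the first inequality in (A),

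$$\|g_2\|_{\mathcal H^{s_2}}^2\le CQ^{2\alpha_2+m-2}\le CM^d.$$

*Step 3: small balls on the visited sets.* Define

$$E_2=\{\Gamma(t)+v:|t|\le1,\ |v|\le r\},\qquad E_h=[-1,1]\times[-\varepsilon,\varepsilon]^{d_h-1}\quad(h\ge3).$$

For each $h\ge2$, take $\gamma\in(1,\alpha_h)$ close to $\alpha_h$. Cover $E_h$ by $J_h$ balls of radius $\delta=\varepsilon^{1/\gamma}$, with centers $y_l$ in the cube. We can take

$$J_2\le C\max_{k\in\{1,m\}}\frac Lr\Big(\frac r\delta\Big)^k\le C\max_{k\in\{1,m\}}M^{\beta+k(\beta/\gamma-\alpha)},\qquad J_h\le CM^{\beta/\gamma}\quad(h\ge3).$$

By (A), $J_h\le M^{d-c}$ in all cases. Consider the symmetric convex set

$$B_h=\{w:\ \|w\|_{\mathcal F^\gamma}\le c,\ \ |\partial^\nu w(y_l)|\le c\varepsilon\ \text{ for all }l\text{ and all }|\nu|<\gamma\}.$$

For small $c$, its elements are bounded by $1/2$ and have derivatives bounded by $K/2$. By Taylor's formula, they are bounded by $\varepsilon$ on $E_h$.

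The event $\|Z_{h,i}\|_{\mathcal F^\gamma}\le c$ has positive probability, since $Z_{h,i}$ is a centered Gaussian element of a separable subspace of $\mathcal F^\gamma$. The correlation inequality therefore gives

$$\mathbb P(Z_{h,i}\in B_h)\ge c(c\varepsilon)^{CJ_h}\ge e^{-M^d}.$$

By (G2) and independence, with probability at least $e^{-CM^d}$ we have $\sup|Z-z|\le r$ and $Z_{h,i}-g_{h,i}\in B_h$ for all $h\ge2$ and all $i$. On this event the constraints hold, and the input of layer $h$ always lies in $E_h$. Hence

$$\|F-f_0\|_\infty\le C\varepsilon+b\|\Delta\circ Z-t_{j_1}\|_\infty+\|b\,t_{j_1}-f_0\|_\infty\le C\varepsilon.$$

This proves (4). ∎

Case 1 of (5) follows from (4), (8) and Lemma A.2(2). The last assertion of the theorem follows from (2), (4) and Lemma A.2(1), with $\delta_n=\varepsilon_n(\beta^*)$.

### B.3 Proof of Theorem 3.2: the standard posterior

When $\beta>\alpha$, an $\varepsilon_n(\beta)$-net of the first layer is too large for the usual testing argument. We discretize that layer finely only where $G$ is sensitive to it, using an adaptive partition in the spirit of [4].

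**Lemma B.3.** *Assume (B) and $\beta\ge\alpha$. Let $M=2^{j_0}$, $N=M^d$, $\varepsilon=M^{-\beta}$ and $\lambda=\log M$. For every $A\ge1$, there are $C,\kappa>0$ such that the following holds for large $M$. There is a set $\mathcal N\subset\mathcal O$ with $\log\#\mathcal N\le N\lambda^\kappa$ such that, with prior probability at least $1-e^{-AN}$,*

$$\min_{f\in\mathcal N}\|F-f\|_2\le C\lambda^{-1/2}\|F-f_0\|_\circ+C\varepsilon.$$

*Proof.* Call an event *negligible* if its probability is at most $e^{-2AN}$. We may discard polynomially many such events, and we may work with $Z$ on the event that it satisfies the value constraint.

A *cell of level $j$* is a dyadic subcube of $\mathcal X$ of side $2^{-j}$. We use levels $j_0\le j\le j_1$, where $j_1$ is the least integer with $2^{-j_1d}\le\varepsilon^2/N^2$. There are $O(\lambda)$ levels and polynomially many cells.

*Step 1: local expansion of $G$.* Choose a non-integer $\gamma\in(1,\min_{h\ge2}\alpha_h)$ for which the strict inequality in (B) holds with $\gamma$ in place of $\alpha_h$. Outside a negligible event, all outer layers have $\mathcal F^\gamma$ norm at most $C\sqrt N$, by Gaussian concentration. The composition inequality [12, Theorem A.8] states that

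$$\|f\circ g\|_{\mathcal F^\gamma}\le C\big(\|f\|_{\mathcal F^\gamma}\|g\|_{C^1}^\gamma+\|f\|_{C^1}\|g\|_{\mathcal F^\gamma}+\|f\|_\infty\big).$$

With the derivative constraints, it gives $\|G\|_{\mathcal F^\gamma}\le C\sqrt N$. Condition on such a $G$, and extend it to $\mathbb R^m$ with a bound of the same order.

Let $T_y$ be the Taylor polynomial of $v\mapsto G(y+v)$ of degree $q=\lfloor\gamma\rfloor$. Then $|G(y+v)-T_y(v)|\le\varepsilon$ for $|v|\le R:=c(\varepsilon/\sqrt N)^{1/\gamma}$. Both alternatives of (B) give $\alpha\gamma>\beta+d/2$, so $R\ge2\lambda M^{-\alpha}$ for large $M$. Put

$$w(y,\sigma)=\sum_{1\le|\nu|\le q}|\partial^\nu G(y)|\,\sigma^{|\nu|}.$$

Norms on polynomials of degree $q$ modulo constants are equivalent. So, for a standard Gaussian vector $\xi$,

$$\operatorname{Var}T_y(\sigma\xi)\ge c\,w(y,\sigma)^2.\tag{14}$$

Also, for $\sigma\le M^{-\alpha}$ and $|v|,|v'|\le2\lambda\sigma$,

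$$|G(y+v)-G(y+v')|\le C\lambda^q\,\frac{|v-v'|}{\sigma}\,w(y,\sigma)+2\varepsilon.\tag{15}$$

*Step 2: few cells are sensitive.* Split the cells of level $j$ into $2^d$ classes according to the parities of their positions. Apply Lemma A.1 to each class, with $\psi_I=1$ on $I$ and $\psi_I$ supported inside the concentric cube of double side. On each cell, this gives $Z=Y_I+\sigma_j\xi_I$, where $\sigma_j=c_\psi2^{-j\alpha}$ and the process $Y_I$ is common to the class. Set

$$S_I=\int_Iw(Y_I(x),\sigma_j)^2\,dx,\qquad\delta=\|G\circ Z-f_0\|_\circ+C_1\varepsilon,$$

with $C_1$ large. Call $I$ *bad* if $|\xi_I|>\lambda$ or $S_I>\delta^2/N$. We claim that, outside negligible events, each level has at most $CN$ bad cells.

The probability that more than $N$ cells of a class have $|\xi_I|>\lambda$ is at most $(M^Ce^{-\lambda^2/3})^N$, which is negligible. Next, fix a class, a real $b$ and a threshold $t\ge C_1^2\varepsilon^2/(2N)$. Condition on the process $Y_I$ of this class. The variables

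$$V_I=\int_I\big(T_{Y_I(x)}(\sigma_j\xi_I)-f_0(x)-b\big)^2dx$$

are independent non-negative polynomials of degree at most $2q$ in $\xi_I$. Their means are at least $cS_I$, by (14). The Gaussian $L^1$ and $L^2$ norms are equivalent on polynomials of this degree. So the Paley–Zygmund inequality gives $\mathbb P(V_I\ge cS_I\mid Y_I)\ge c$.

Let $k_t$ be the number of cells of the class with $S_I>t$, and suppose $k_t\ge CN$. By Chernoff's bound, outside a negligible event at least $ck_t$ of them have $V_I\ge ct$. For those that also have $|\xi_I|\le\lambda$,

$$\int_I(G\circ Z-f_0-b)^2\ge V_I/2-\varepsilon^2/N\ge ct/4.$$

In all cases, therefore,

$$k_t\le CN+C\|G\circ Z-f_0-b\|_2^2/t.$$

Take a union bound over $b$ in an $\varepsilon$-grid of $G(0)+[-C,C]$ and over dyadic $t\le C$. Choosing the best $b$, and $t\in(\delta^2/(2N),\delta^2/N]$, proves the claim.

*Step 3: few cells are rough.* Let $P_I$ be tensor-product polynomial interpolation of degree $\lceil s\rceil$ on $I$, transported from the unit cube. Call a cell of level $j$ *rough* if $\sup_I|Z-P_IZ|>\lambda2^{-j\alpha}$.

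Write $|g|_{s,I}$ for the Sobolev–Slobodeckij seminorm on $I$. By the Bramble–Hilbert lemma [9], the function $2^{j\alpha}(g-P_Ig)$, rescaled to the unit cube, has $\mathcal H^s$ norm at most $C|g|_{s,I}$. This has two consequences. First, at each level,

$$\sum_I2^{2j\alpha}\sup_I|g-P_Ig|^2\le C\|g\|_{\mathcal H^s}^2.\tag{16}$$

Second, the covariance of the rescaled process $2^{j\alpha}(Z-P_IZ)$ is dominated by a fixed multiple of the Matérn covariance. Anderson's inequality then gives

$$\mathbb P\big(\sup_I|Z-P_IZ|>\lambda2^{-j\alpha}/2\big)\le Ce^{-c\lambda^2}.$$

So the set $B$ of functions whose interpolation error is at most $\lambda2^{-j\alpha}/2$ on all cells has probability at least $1/2$. By (G3), outside a negligible event $Z-g\in B$ for some $g$ with $\|g\|_{\mathcal H^s}^2\le CN$. By (16), each level then has at most $N$ rough cells.

*Step 4: the partition.* Let $a$ be the least integer with $\lambda2^{-(j+a)\alpha}\le\lambda^{-q-1}\sigma_j$. It does not depend on $j$, and $2^a\le\lambda^C$. Call a cell of level $j+a$ *resolved* if it is not rough and its ancestor of level $j$ is not bad. Each level has at most $C2^{ad}N$ unresolved cells.

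Start from level $j_0+a$ and split unresolved cells repeatedly, stopping at level $j_1$. The resulting partition has at most $N\lambda^C$ cells. On a resolved cell $I'$, let $\widetilde Z$ be $P_{I'}Z$ projected onto $[-1,1]^m$. The other cells have total measure at most $\varepsilon^2$, and on them we let $\widetilde Z=0$.

On a resolved cell with ancestor $I$ of level $j$, (15) gives

$$|G\circ Z-G\circ\widetilde Z|\le C\lambda^{-1}w(Y_I,\sigma_j)+2\varepsilon.$$

At most $CN$ distinct ancestors occur at each level. This is clear at level $j_0$. At a level $j>j_0$, the parent of such an ancestor either is bad or contains a rough cell of level $j-1+a$. Every ancestor that occurs has $S_I\le\delta^2/N$. Grouping the cells by ancestor, and using the bounded oscillation of $G$ on the unresolved cells, we obtain

$$\|G\circ Z-G\circ\widetilde Z\|_2^2\le C\lambda^{-2}\cdot\lambda N\cdot\delta^2/N+C\varepsilon^2=C\delta^2/\lambda+C\varepsilon^2.$$

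*Step 5: counting.* Round the interpolated values to multiples of $\varepsilon$. This changes $G\circ\widetilde Z$ by at most $C\varepsilon$, and leaves at most $\exp(N\lambda^C)$ possibilities for the partition and for $\widetilde Z$.

Under the first alternative of (B), (G4) with $u=CN$ lets us replace $G$ by one of $e^{CN}$ fixed functions, with uniform error $C\varepsilon$.

Under the second alternative, $d=1$. By (6) and (7), outside a negligible event the range of $Z$ lies within $R$ of a curve of length $CM^{1/(2s)}$. Take a grid of cubes of diameter $R$ in $\mathbb R^m$. The range of $\widetilde Z$ meets at most $CM^{1/(2s)}/R$ of them. This number is at most $CN$, because $\alpha\gamma>s(\beta+1/2)$. On each of these cubes, replace $G$ by a Taylor polynomial with rounded coefficients, with error $C\varepsilon$. There are at most $e^{CN\lambda}$ choices of cubes and coefficients.

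In both cases, let $\mathcal N$ consist of all resulting compositions that belong to $\mathcal O$. ∎

*Proof of case 2 of (5).* Take $M\asymp n^{1/(2\beta+d)}$, so that $N\asymp n\varepsilon^2$, and let $\bar\varepsilon=\varepsilon\lambda^\kappa$. On the event of Lemma B.3, suppose that $\mathsf h(F,f_0)>\bar\varepsilon$. By (8), for large $n$ some $f\in\mathcal N$ satisfies $\mathsf h(F,f)\le\mathsf h(F,f_0)/4$. Then $\mathsf h(f,f_0)\ge\bar\varepsilon/2$ and $\mathsf h(F,f)\le\mathsf h(f,f_0)/3$.

For each such $f$, there is a test of $p_{f_0}$ against the Hellinger ball of radius $\mathsf h(f,f_0)/3$ around $p_f$, with both errors at most $e^{-cn\bar\varepsilon^2}$ [11, Appendix D]. The maximum of these tests has type I error at most $\exp(N\lambda^\kappa-cN\lambda^{2\kappa})$, which tends to zero. By (4), (9) and Fubini's theorem,

$$E_0\Pi_{n,1}\big(\mathsf h(F,f_0)>\bar\varepsilon\big)\le o(1)+e^{CN}\big(e^{-AN}+e^{-cn\bar\varepsilon^2}\big),$$

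where $C$ does not depend on $A$. Taking $A>C$ concludes the proof. ∎

### B.4 Proof of Proposition 3.3

Let $\delta=\theta n^{-\beta/(2s)}$ with $\theta$ small. Since $\beta<\alpha$, we have $\delta^{-d/\alpha}=o(n\delta^2)$. The Varshamov–Gilbert construction with mean-zero bumps gives $\exp(c\delta^{-d/\beta})$ functions in the unit ball of $\mathcal F^\beta$. They are bounded by $\delta$ and have mutual Hellinger distances at least $c_1\delta$. For each such function $f$, (8), the correlation inequality and (G1) give

$$\mathbb P\big(\mathsf h(F,f)\le C\delta\big)\ge\mathbb P\big(\|Z_{c,H}\|_\infty\le\delta\big)\ge e^{-n\delta^2}.$$

Apply (G4) to every layer with $u=An\delta^2$, and note that $d_h/s_h\le d/s$. Outside an event of probability $Ce^{-An\delta^2}$, the function $F$ is within Hellinger distance $c_1\delta/6$ of a set of $\exp(C_An^{d/(2s)})$ functions. The constant $C_A$ does not depend on $\theta$.

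Each element of this set is within $c_1\delta/3$ of at most one function of the packing. Since $\delta^{-d/\beta}=\theta^{-d/\beta}n^{d/(2s)}$, for small $\theta$ some function $f_{0,n}$ of the packing is farther than $c_1\delta/3$ from the whole set. The ball of radius $c_1\delta/6$ around it has prior mass at most $Ce^{-An\delta^2}$. For $A$ large, Lemma A.2(1) applies. ∎

### B.5 Proof of Theorem 3.4

Let $M_n=n^{1/(2\beta+d)}$ and $M=\lceil AM_n\rceil$. By (4) and Lemma A.2(1), we can fix $A$ so large that the events of Lemma B.1, and the event that (6) fails, have vanishing posterior mass. In view of (5), there is then $c_2>0$ such that

$$E_0\Pi_{n,\rho}\big(Z_{c,1}\in\mathcal S(M,\Lambda_n)\big)\to0,\qquad\Lambda_n=c_2M_n^{\beta-\alpha}/\ell_n.\tag{17}$$

Indeed, $c/J\ge\ell_n\varepsilon_n(\beta)$ for small $c_2$. Taking $g=Z_{c,1}$ in the definition of $\mathcal S$ gives the first assertion.

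For the second, $\beta>\alpha>1$ forces $m\ge2$, $s>1$ and $\beta^*-\alpha=d/(2s)$. Choose a smooth $\zeta'$ with $\|\zeta-\zeta'\|_2\le\eta$. If $\|Z_{c,1}-\zeta\|_2\le\eta$ and $g$ is as in (6), then $\|g-\zeta'\|_2\le3\eta$ for large $n$. Interpolation applied to $g-\zeta'$ gives, for large $n$,

$$\|\nabla g\|_1\le C\eta^{1-1/s}M^{d/(2s)},$$

with $C$ independent of $\zeta$ and $\eta$. As $\ell_n$ is constant, this is at most $\Lambda_n$ for small $\eta$, and (17) applies. ∎

### B.6 Proof of Corollary 4.1

It suffices to take $\beta=\beta^*$. Recall that $\beta-\alpha\le d/(2s)<1$, and that $\beta<s$ when $d\ge2$. The last inequality in (A) is immediate in every row.

(a) The first inequality in (A) follows from $2\alpha+m-2\le2s(m-1)$. Since $\beta/\alpha<\alpha$, the second needs checking only for $k=1$. As $s\ge\alpha+1$, we have $\beta-\alpha+\beta/\alpha\le1+d/(2\alpha)<d$.

(b) and (c) The left side of the first inequality in (A) is at most $2(m-1)$ in (b), and at most $d$ in (c). In both rows $\alpha_2\ge ms/d$, so $\beta/\alpha_2<d/m$. This gives the second inequality for $k=m$, since $\beta\le m\alpha$, and for $k=1$, since $\beta-\alpha<d/2$. It also gives $d\alpha_h\ge\beta d_h$.

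It remains to check $\alpha\alpha_h>\beta+d/2$. In (b) with $m\ge2d/\alpha$, we have $\alpha\alpha_2\ge2s>\beta+d/2$. In (c), the inequality $s^2\ge2\alpha d$ gives $d/(2s^2)\le1/(4\alpha)<\alpha-1$. Hence $\alpha s>s+d/(2s)\ge\beta+d/2$.

(d) Here $\beta=\alpha+1/(2s)$. The upper bound on $\alpha_2$ is the first inequality in (A), and the lower bound is the second alternative of (B). The latter gives $\beta/\alpha_2<\alpha/s\le\alpha$. So the left side of the second inequality in (A) is less than $1/(2s)+\alpha/s=1$. ∎
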